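# CRITICAL GROWTH RATES OF THE COVARIATES IN DYNAMIC STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

In the dynamic Robbins–Monro model of Ruppert (1979), the root at time $n$ is $\theta_n=\langle\beta,U_n\rangle$, where $\beta$ is an unknown vector in a Hilbert space and $U_n$ is revealed at time $n$. We ask for which $\gamma$ some procedure makes $|X_n-\theta_n|$ tend to 0 in Cesàro mean, with probability 1, whenever $\|U_n\|=O(n^\gamma)$. The space is infinite dimensional and the errors have bounded variance. If the regression functions are bounded away from 0 only at moderate distances from the root, a case in which Ruppert requires $\gamma=0$, such a procedure exists for $\gamma<1/4$ and none exists for $\gamma>1/4$. For uniformly bounded regression functions that decay no faster than the inverse $q$th power of the distance to the root, the critical exponent is $1/\min\{4,\max\{2,2q+1\}\}$. The lower bounds hold with binary responses and a regression function that is known up to translation.

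*AMS subject classifications.* Primary 62L20; secondary 62L05, 62C20.

*Key words and phrases.* Stochastic approximation, moving root, unbounded covariates, Cesàro convergence, lower bound.

## 1. Introduction.

An experimenter who controls a process can often tell in which direction a setting is wrong only when it is nearly right. Far from the correct setting the mean response fades. If the correct setting is fixed, it has to be found once. If it depends on covariates whose size increases with time, it may be lost again and again. We determine how much growth of the covariates can be tolerated.

We use the model of Ruppert (1979), which extends that of Robbins and Monro (1951). At time $n$ the experimenter sees $U_n$, chooses $X_n$, and observes $Y_n$ with conditional mean $R_n(X_n)$. The root of $R_n$ is $\theta_n=\langle\beta,U_n\rangle$. Ruppert studies the recursion

$$X_n=\langle\beta_n,U_n\rangle,\qquad \beta_{n+1}=\beta_n-a_nY_nU_n .$$

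His Theorem 3.3 gives $n^{-1}\sum_{i\le n}|X_i-\theta_i|\to0$ under either of two hypotheses. In the first, his condition (9), $|R_n|$ is bounded away from 0 outside each neighborhood of the root, and $\|U_n\|=O(n^\gamma)$ with $\gamma<1/4$. In the second, his condition (10), the bound on $|R_n|$ is required only at bounded distances from the root, but the covariates must be bounded.

We find the critical value of $\gamma$, over all procedures, under both hypotheses and along a scale that joins them. Theorem 3.1 gives convergence below the critical value. Theorem 4.1 shows that in infinite dimension every procedure fails above it.

| Lower bound on the size of $R_n$ far from the root | Ruppert's range | Critical exponent |
|---|---|---|
| a constant (condition (9)) | $\gamma<1/4$ | $1/2$ |
| distance$^{-q}$, $0<q\le1/2$, with $R_n$ uniformly bounded | $\gamma=0$ | $1/2$ |
| distance$^{-q}$, $1/2<q<3/2$, with $R_n$ uniformly bounded | $\gamma=0$ | $1/(2q+1)$ |
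| distance$^{-q}$, $q\ge3/2$ | $\gamma=0$ | $1/4$ |
| only local bounds (condition (10)) | $\gamma=0$ | $1/4$ |

Thus $1/4$ is not the limit under the hypothesis for which Ruppert obtains it, but it is the limit under his other hypothesis. Reaching it takes a new procedure, since under (10) the recursion can fail for every $\gamma>0$ (Example 4.7).

The value $1/2$ under (9) is what the theory of online gradient methods suggests (Zinkevich (2003)). Our main contribution is the range $q>1/2$, including (10). Informally, the exponent $1/4$ arises as follows. If $\|\beta\|\|U_n\|\le B$, then about $B^2$ bits describe the roots to unit accuracy. While the root is lost, one observation in $B$ falls near it. The search therefore takes $B^3$ steps, each with an error of order $B$. The difficulty in the lower bound is to show that the leading bits cannot be found first. We use a prior with a component at every dyadic scale, in which each component conceals the coarser ones.

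Later work on root finding has concerned other questions. Belitser and Serra (2013) track a drifting root when the regression function is bounded below by a multiple of the distance to it. Yu, Banerjee and Ritov (2025) treat a fixed root and vary the behavior near that root. In contextual search the target is also a linear function of a covariate, and Cosson et al. (2026) obtain the optimal total error in finite dimension; there the response gives the sign of the error at every distance. The closest lower bounds that we know are those of Rajaraman, Han, Jiao and Ramchandran (2024) on the initial search period in ridge bandits. In that problem the experimenter chooses the vector itself, and the link function is monotone, or even and monotone on each side. We know of no earlier determination of the critical growth when the response fades.

Several of our tools are borrowed. The tree of learners in Lemma 3.2 follows Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017). Describing a forecaster by its corrections goes back to Ben-David, Pál and Shalev-Shwartz (2009). The payoffs in 3.3 combine antisymmetric comparisons, as in Dudík et al. (2015), with an optimistic bonus in the spirit of Zhang (2022). Lemma 4.3 uses the characteristic function computation of Diaconis and Freedman (1984). Stopping an experiment when the true parameter acquires too much posterior mass resembles a device of Raz (2017).

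## 2. Notation and assumptions.

**2.1 NOTATION.** We write $x_+=\max(x,0)$, and $I\{\cdot\}$ is an indicator. The space $\mathcal H$ is a real Hilbert space. The letter $C$ denotes finite constants, which may change from line to line. For $0\le q\le\infty$ let

$$\kappa=\kappa(q)=\min\{4,\max\{2,2q+1\}\}.$$

Equations are numbered within each item, so that (3.2.1) is equation (1) of item 3.2.

**2.2 ASSUMPTION.** (i) The vectors $\beta,U_1,U_2,\dots$ in $\mathcal H$ are nonrandom, and $\theta_n=\langle\beta,U_n\rangle$. The functions $R_n$ are Borel, and for some $A$ and all $n$ and $x$,

$$(x-\theta_n)R_n(x)\ge0,\qquad |R_n(x)|\le A(|x-\theta_n|+1).$$

(ii) A *procedure* chooses $X_n$ as a Borel function of $U_1,\dots,U_n$, of $Y_1,\dots,Y_{n-1}$, and of auxiliary uniform variables. One auxiliary variable is drawn at each time, independently of the past. Given the past and the $n$th auxiliary variable, $Y_n$ has mean $R_n(X_n)$ and variance at most $\sigma^2$.

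We write $E_n$ for conditional expectation given the past, before the $n$th auxiliary variable is drawn.

**2.3 ASSUMPTION (with index $q$).** If $0\le q<\infty$, then for every $\eta>0$

$$\liminf_{n\to\infty}\ \inf_{|x-\theta_n|\ge\eta}|x-\theta_n|^q|R_n(x)|>0 .$$

If $0<q<3/2$, then in addition $\sup_{n,x}|R_n(x)|<\infty$. If $q=\infty$, the requirement is that for every $\eta\in(0,1)$

$$\liminf_{n\to\infty}\ \inf_{\eta\le|x-\theta_n|\le1/\eta}|R_n(x)|>0 .$$

**2.4 REMARK.** The indices $q=0$ and $q=\infty$ give exactly Ruppert's conditions (9) and (10). The assumption with any index implies the assumption with index $\infty$. No continuity or monotonicity of $R_n$ is required.

## 3. A procedure for every exponent below the critical one.

**3.1 THEOREM.** *Let $0\le q\le\infty$ and $0\le\gamma<1/\kappa(q)$. There is a procedure, depending only on $q$ and $\gamma$, such that whenever Assumptions 2.2 and 2.3 hold and $\|U_n\|=O(n^\gamma)$,*

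$$n^{-1}\sum_{i=1}^n|X_i-\theta_i|\to0\quad\text{with probability 1.}$$

The procedure starts afresh on each block $J=\{N,\dots,2N-1\}$, where $N=8,16,32,\dots$. It maintains a distribution $p_n$ of candidate values for $\theta_n$, which it revises according to a payoff function $G_n$. We first describe the revision, and then choose the payoffs.

**3.2 LEMMA.** *Let $B\ge1$ and $\mu>0$, and let $L$ be the least integer with $2^{-L}B\le1/N$. There is a rule which computes, for $n\in J$, a finitely supported probability $p_n$ on $[-3B,3B]$ from $U_N,\dots,U_n$ and real functions $G_N,\dots,G_{n-1}$, and which has the following property.*

*Suppose that $\|\beta\|\|U_n\|\le B$ on $J$. Suppose that the function $G_n$ is random and becomes known at the end of step $n$, and that for some $s_n\ge0$ determined by the past,*

$$E_n\big(G_n(v)-G_n(v')\big)^2\le s_n^2(v-v')^2\quad\text{for all }v,v'. \tag{1}$$

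*Then*

$$\sum_{n\in J}\Big(G_n(\theta_n)-\int G_n\,dp_n\Big)\le\mu^{-1}LB^2\log(2N+1)+\sum_{n\in J}Q_n, \tag{2}$$

*where $Q_n\ge0$ and $E_nQ_n\le288L\mu s_n^2+s_n/N$.*

PROOF. Put $\Delta_j=2^{-j}B$. For $1\le j\le L$ let $\mathcal K_j$ be the set of integer sequences $(c_n)_{n\in J}$ with $\sum|c_n|\le4^j$. Then $\log|\mathcal K_j|\le4^j\log(2N+1)$. Each such sequence defines vectors

$$u_{N-1}=0,\qquad u_n=u_{n-1}+c_n\Delta_jU_n/\|U_n\|^2,$$

with no change if $U_n=0$. Its *forecast* at time $n$ is $\langle u_n,U_n\rangle$.

Some member of $\mathcal K_j$ has all its forecasts within $\Delta_j$ of $\theta_n$. To see this, obtain $c_n$ by rounding $(\theta_n-\langle u_{n-1},U_n\rangle)/\Delta_j$ toward 0. The forecast is then accurate to $\Delta_j$, and for $U_n\ne0$,

$$\|u_n-\beta\|^2\le\|u_{n-1}-\beta\|^2-c_n^2\Delta_j^2/\|U_n\|^2 .$$

Summing gives $\sum|c_n|\le\sum c_n^2\le B^2/\Delta_j^2=4^j$. Call this member *correct*.

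Form the tree whose nodes of depth $j$ are the elements of $\mathcal K_1\times\dots\times\mathcal K_j$. At time $n$ the root has value 0. The value of a node of depth $j$ is the point nearest to the forecast of its last coordinate, among points within $3\Delta_j$ of its parent's value. All leaves then have values in $[-3B,3B]$. Two leaves below one node of depth $j-1$ differ in value by at most $12\Delta_j$. Along the path of correct members every value equals the corresponding forecast, because $\Delta_{j-1}+\Delta_j=3\Delta_j$. Hence the correct leaf has a value $v_n^*$ with $|v_n^*-\theta_n|\le1/N$.

Each interior node carries a probability vector on its children, initially uniform. Let $p_n$ be the law of the value of the leaf reached by descending from the root with these probabilities. Let $\bar G_n(a)$ be the mean of $G_n$ at that value when the descent starts from node $a$. For a child $a'$ of $a$, put $z_n(a')=\bar G_n(a')-\bar G_n(a)$. If $a'$ has depth $j$, then (1) and Jensen's inequality give

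$$E_nz_n(a')^2\le144s_n^2\Delta_j^2. \tag{3}$$

After step $n$, multiply the probability of $a'$ by $1+x+x^2$, where $x=\mu_jz_n(a')$ and $\mu_j=\mu/\Delta_j^2$, and renormalize.

For all real $x$ we have $\log(1+x+x^2)\ge x-x^2$. For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$. For $x<-1/2$ the left side is at least $\log(3/4)$ and the right side is less than $-3/4$.

Let $z_{n,j}$ be the value of $z_n$ at the correct node of depth $j$. Let $y_{n,j}$ be the mean of $z_n^2$ over that node and its siblings, under their current probabilities. The mean of $z_n$ over these nodes is 0, so the normalizing factor is $1+\mu_j^2y_{n,j}$. The final probability of the correct node is at most 1. Taking logarithms, we obtain

$$\sum_{n\in J}z_{n,j}\le\mu_j^{-1}\log|\mathcal K_j|+\mu_j\sum_{n\in J}(z_{n,j}^2+y_{n,j}).$$

The first term on the right is at most $\mu^{-1}B^2\log(2N+1)$. Also $\sum_jz_{n,j}=G_n(v_n^*)-\int G_n\,dp_n$. Thus (2) holds with

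$$Q_n=\sum_j\mu_j(z_{n,j}^2+y_{n,j})+|G_n(\theta_n)-G_n(v_n^*)| .$$

The bound on $E_nQ_n$ follows from (1) and (3). ∎

**3.3 THE PROCEDURE.** Fix $\gamma'$ with $\gamma<\gamma'<1/\kappa$, and put $\varepsilon=(1-\kappa\gamma')/2$. Let $X_n=0$ for $n<8$. On the block $J$ use the rule of Lemma 3.2 with

$$B=N^{\gamma'},\qquad\mu=N^{-\varepsilon}B^{2-\kappa},$$

and put $\lambda=1/\log N$. We omit the subscript $n$ where convenient. Define

$$m=\int v\,p(dv),\qquad d=\int|v-m|\,p(dv),$$

$$M^+(x)=\int(v-x)_+\,p(dv),\qquad M^-(x)=\int(x-v)_+\,p(dv).$$

If $d=0$, take $X=m$ and $g=0$. Otherwise choose $X$ and a function $g$ by one of two rules.

*Rule A, for $q<3/2$.* Take $X=m\pm d/4$ with equal probabilities, and let

$$g(v,x)=d^{\,q-1}\big[(x-v)_+M^+(x)-(v-x)_+M^-(x)\big].$$

*Rule B, for $q\ge3/2$.* Take $X$ uniform on $[m-3d,m+3d]$. With $\chi(s)=(\min\{s,2-s\})_+$ and $K(s,t)=\chi(s)t_++s_+\chi(t)$, let

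$$g(v,x)=d\int\big[K(x-v,v'-x)-K(x-v',v-x)\big]\,p(dv').$$

Let $Z=Y$ if $0<q<3/2$. For the other values of $q$, let $Z$ be the point of $[-\lambda^{-2},\lambda^{-2}]$ nearest to $Y$. The payoff is

$$G(v)=Z\,g(v,X)+\lambda(|v-m|-d). \tag{1}$$

The first term is a wager among the candidates on the sign of the response. The second favors distant candidates, which may be correct although no response has yet supported them.

For the analysis put $D_n=d_n+|\theta_n-m_n|$. For all large $N$ we have $\|\beta\|\|U_n\|\le B$ on $J$, and then

$$d_n\le3B,\qquad\int|\theta_n-v|\,p_n(dv)\le D_n\le7B,\qquad|X_n-\theta_n|\le3D_n. \tag{2}$$

**3.4 LEMMA.** *Under the hypotheses of Theorem 3.1 the following hold for $n\in J$.*

(i) $\int G_n\,dp_n=0$.

(ii) *Condition (3.2.1) holds with $s_n^2=C(\log N)^4B^{\kappa-2}(1+d_n)$.*

(iii) *For each $\eta\in(0,1]$ there is a nonrandom $N(\eta)$ such that, if $N\ge N(\eta)$,*

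$$E_nG_n(\theta_n)\ge\lambda(D_n/4-2\eta).$$

PROOF. If $d=0$, then $G(v)=\lambda|v-m|$ and all three statements are immediate. Suppose $d>0$.

(i) Under Rule A, $\int g\,dp$ is a multiple of $M^-M^+-M^+M^-$. Under Rule B the integrand defining $g$ is antisymmetric in $(v,v')$. The second term of (3.3.1) has mean 0 by the definition of $d$.

(ii) The functions $M^\pm$ are monotone and 1-Lipschitz, and both equal $d/2$ at $m$. The conditional second moment of $Z$, given the past and $X$, is at most $C(\log N)^4$. The second term of (3.3.1) is $\lambda$-Lipschitz. It therefore suffices to bound the mean square increments of $g(\cdot,X)$.

Under Rule A, $M^\pm(X)\le d$, so $g(\cdot,X)$ is $d^q$-Lipschitz. Since $d\le3B$, we have $d^{2q}\le CB^{\kappa-2}(1+d)$.

Under Rule B, $g(\cdot,x)$ is continuous and piecewise linear. For $v\le x$,

$$g(v,x)=d\Big[\chi(x-v)M^+(x)+(x-v)\int\chi(v'-x)\,p(dv')\Big], \tag{1}$$

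and for $v\ge x$ there is a symmetric expression with the opposite sign. As $M^\pm\le4d$ on the range of $X$,

$$|\partial_vg(v,X)|\le d\big[4d\,I\{|X-v|\le2\}+p([X-2,X+2])\big].$$

Now $X$ has density $1/(6d)$, and $\int p([x-2,x+2])^2dx\le4$. Hence, for every $v$,

$$E_n|\partial_vg(v,X)|^2\le C(d^3+d)\le CB^2d .$$

Integration in $v$ and the Cauchy–Schwarz inequality give (ii).

(iii) Under both rules $(x-\theta)g(\theta,x)\ge0$, so $R(x)g(\theta,x)\ge0$. Put

$$\Gamma=E_n\big[\min\{|R(X)|,1\}\,|g(\theta,X)|\big].$$

We show first that

$$E_nZg(\theta,X)\ge\Gamma-\sigma^2\lambda^2D. \tag{2}$$

This is clear if $Z=Y$. Otherwise write $Y=R(X)+e$, suppose $R(X)\ge0$, and put $t=\min\{R(X),1\}$ and $M=\lambda^{-2}\ge2$. Then

$$Z\ge t+e-(e-M+1)_+\ge t+e-e^2/M .$$

So the conditional mean of $Z$ given the past and $X$ is at least $t-\sigma^2\lambda^2$. The case $R(X)\le0$ is symmetric.

To obtain (2) it remains to check that $E_n|g(\theta,X)|\le D$ when truncation is used. Under Rule A with $q=0$, we have $|g(\theta,X)|\le|X-\theta|\le D$. Under Rule B, since $\int\chi=1$,

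$$E_n|g(\theta,X)|\le\tfrac16\int2|v'-\theta|\,p(dv')\le D/3 .$$

Next we show that there is $c=c(\eta)>0$ such that, for large $N$,

$$\Gamma\ge cd\quad\text{if }d\ge\eta\text{ and }|\theta-m|\le2d. \tag{3}$$

Under Rule A, one of the two possible values $x$ of $X$ satisfies $d/4\le|x-\theta|\le9d/4$. At that point $M^\pm(x)\ge d/4$, so $|g(\theta,x)|\ge d^{q+1}/16$. By Assumption 2.3, $\min\{|R(x)|,1\}\ge\delta(9d/4)^{-q}$ for some $\delta=\delta(\eta)>0$. This gives (3).

Under Rule B, suppose by symmetry that $\theta\le m$. The interval $[\theta+\eta/8,\theta+\eta/4]$ lies in $[m-2d,m+d/4]$, and $X$ falls in it with probability $\eta/(48d)$. On it $M^+\ge d/4$, so (1) gives $g(\theta,x)\ge\eta d^2/32$. Also $\min\{|R(x)|,1\}\ge\delta(\eta)>0$ there. This again gives (3).

Take $N$ so large that $c\ge2\lambda$ and $\sigma^2\lambda\le1/12$. We claim that

$$\Gamma+\lambda(|\theta-m|-d)\ge\lambda(D/3-2\eta). \tag{4}$$

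If $|\theta-m|\ge2d$, the second term on the left is at least $\lambda D/3$. Otherwise $D<3d$. If then $d\ge\eta$, (3) shows that the left side is at least $\lambda d\ge\lambda D/3$. If $d<\eta$, it is at least $-\lambda d\ge\lambda(D/3-2\eta)$. Now (2) and (4) give (iii). ∎

**3.5 PROOF OF THEOREM 3.1.** Write $\lesssim$ for an inequality that holds up to a constant times a fixed power of $\log N$. Let $\xi_n=E_nG_n(\theta_n)-G_n(\theta_n)$. By Lemmas 3.2 and 3.4, for $N\ge N(\eta)$,

$$\lambda\sum_{n\in J}(D_n/4-2\eta)\le W_N:=\mu^{-1}LB^2\log(2N+1)+\sum_{n\in J}Q_n+\sum_{n\in J}\xi_n. \tag{1}$$

The variable $W_N$ does not depend on $\eta$.

Let $T=E\sum_{n\in J}(1+D_n)$, which is finite by (3.3.2). Since $B^\kappa=N^{1-2\varepsilon}$ and $L=O(\log N)$, Lemma 3.4(ii) gives

$$\mu^{-1}LB^2\log(2N+1)\lesssim N^{1-\varepsilon},\qquad E\sum Q_n\lesssim N^{-\varepsilon}T .$$

By Lemma 3.4(i), $G_n(\theta_n)=\int(G_n(\theta_n)-G_n(v))\,p_n(dv)$. Minkowski's inequality and (3.3.2) therefore give $E_n\xi_n^2\le s_n^2D_n^2\le49B^2s_n^2$. The $\xi_n$ are martingale differences, so

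$$E\Big(\sum\xi_n\Big)^2\lesssim N^{1-2\varepsilon}T .$$

Take expectations in (1) with $\eta=1$. The term of order $N^{-\varepsilon}T$ is $o(\lambda T)$, and it follows that $T=O(N)$. Consequently $E|W_N|\lesssim N^{1-\varepsilon}$.

Thus $E|W_N|/(\lambda N)$ is summable over $N=8,16,\dots$, and $W_N/(\lambda N)\to0$ with probability 1. By (1), $\limsup N^{-1}\sum_{n\in J}D_n\le8\eta$ for every $\eta$. So the block averages of $|X_n-\theta_n|$ tend to 0, by (3.3.2). Since the blocks are dyadic, the Cesàro means also tend to 0. ∎

## 4. Lower bounds when $\mathcal H$ is infinite dimensional.

**4.1 THEOREM.** *Let $\mathcal H$ be infinite dimensional and $0\le q\le\infty$. There is a continuous odd function $r$, with $|r|\le1/2$, such that Assumptions 2.2 and 2.3 hold whenever*

$$R_n(x)=r(x-\theta_n),\qquad Y_n\in\{-1,1\}\text{ with conditional mean }R_n(X_n),$$

*and such that the following is true. For every procedure, which may depend on $r$, there are nonrandom $\beta$ and $U_n$ with*

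$$\|U_n\|=O\big(n^{1/\kappa(q)}(\log n)^8\big)$$

*for which*

$$\limsup_{n\to\infty}\,n^{-1}\sum_{i=1}^n|X_i-\theta_i|=\infty\quad\text{with probability 1.}$$

*In particular, Theorem 3.1 is false for every $\gamma>1/\kappa(q)$. For $q=\infty$ one may take $r(u)=\frac15ue^{-u^2/2}$.*

**4.2 CONSTRUCTION.** The easy case $q\le1/2$ is left to 4.5. Suppose $q>1/2$, and put $t=\kappa-1=\min\{2q,3\}$, so that $1<t\le3$. Let $\varphi(u)=e^{-u^2/2}$ and $\psi(u)=u\varphi(u)$. Define

$$r(u)=\tfrac15\sum_{h=1,2,4,\dots}h^{-q}\psi(u/h), \tag{1}$$

keeping only the term $h=1$ when $q=\infty$. Then $|r|\le1/2$, and every term has the sign of $u$. For finite $q$ and $|u|\ge1$, the term with $h\le|u|<2h$ shows that $|u|^q|r(u)|$ is bounded away from 0. The term $h=1$ handles bounded distances. So Assumption 2.3 holds.

For a large integer $L$ we define an experiment with

$$N=\lfloor2^{tL}/L^5\rfloor$$

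steps. For $1\le j\le L$ put

$$w_j=2^{L-j},\qquad k_j=L^24^j .$$

Let $\mathcal C_j$ be a maximal subset of the ball of radius 8 in $\mathbb R^{k_j}$ whose points are at mutual distances at least 1. Comparison of volumes gives $|\mathcal C_j|\ge8^{k_j}$.

The parameter $b=(b_1,\dots,b_L)$ is uniform on $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_L$. The covariates $V_1,\dots,V_N$ are independent of $b$ and are independent copies of

$$V=(w_1\xi_1,\dots,w_L\xi_L),$$

where the $\xi_j$ are independent standard normal vectors in $\mathbb R^{k_j}$. At step $i$ the experimenter sees $V_i$, chooses $X_i$, and observes $Y_i=\pm1$ with conditional mean $r(X_i-\langle b,V_i\rangle)$.

The next lemma says that uncertainty about $b_j$ blurs the root over a distance of about $w_j$. Since $\psi$ has integral 0, blurring reduces it quadratically.

**4.3 LEMMA.** *Let $\nu$ be a measure on $\mathcal C$ of mass at most 1. Suppose that, for some $j$, $\nu\{b:b_j=c\}\le2^{-L^2}$ for all $c\in\mathcal C_j$. For each $h>0$ there is a nonnegative function $\Xi$ of $V$, with $E\,\Xi\le\tau:=3\cdot2^{-L^2/2}$, such that for all $x$,*

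$$\int\varphi\Big(\frac{x-\langle b,V\rangle}h\Big)\nu(db)\le\frac{2Lh}{w_j}+\Xi, \tag{1}$$

$$\Big|\int\psi\Big(\frac{x-\langle b,V\rangle}h\Big)\nu(db)\Big|\le\Big(\frac{2Lh}{w_j}\Big)^2+\Xi. \tag{2}$$

PROOF. Let $\hat\nu(y)=\int e^{-\mathrm iy\langle b,V\rangle}\nu(db)$. Separating the pairs with $b_j=b_j'$ from the others, we get

$$E|\hat\nu(y)|^2=\iint\exp\Big(-\frac{y^2}2\sum_lw_l^2\|b_l-b_l'\|^2\Big)\nu(db)\,\nu(db')\le2^{-L^2}+e^{-y^2w_j^2/2}.$$

This is at most $2\cdot2^{-L^2}$ if $|y|\ge2L/w_j$.

Let $\zeta$ be standard normal, and let $E_\zeta$ denote integration over $\zeta$ alone. Then $\varphi(u)=E_\zeta e^{\mathrm iu\zeta}$ and $\psi(u)=E_\zeta(-\mathrm i\zeta e^{\mathrm iu\zeta})$. The left sides of (1) and (2) are therefore at most $E_\zeta|\hat\nu(\zeta/h)|$ and $E_\zeta|\zeta||\hat\nu(\zeta/h)|$, respectively.

Put $\alpha=2Lh/w_j$. The region $|\zeta|\le\alpha$ contributes at most $\alpha$ to the first and $\alpha^2$ to the second. So we may take

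$$\Xi=E_\zeta\big[(1+|\zeta|)\,|\hat\nu(\zeta/h)|\,I\{|\zeta|>\alpha\}\big].$$ ∎

**4.4 PROPOSITION.** *There is a constant $C$, depending only on $q$, such that for all large $L$ and every procedure in the experiment of 4.2,*

$$P\Big(\sum_{i=1}^N|X_i-\langle b,V_i\rangle|\ge\frac{2^{\kappa L}}{4L^7}\Big)\ge1-\frac CL .$$

PROOF. By conditioning on the auxiliary variables we may take the procedure to be nonrandomized. We modify the experiment so that the responses become fair coins once too much is known about $b$. We then show that this seldom happens.

*The modified experiment.* We define recursively sets $S_i\subset\mathcal C$, determined by the data up to time $i$, and a law $P'$. Let $S_0=\mathcal C$. Under $P'$ everything is as before, except that $Y_i$ has conditional mean

$$\rho_i(b)=r(X_i-\langle b,V_i\rangle)\,I\{b\in S_{i-1}\}.$$

Put $\Lambda_i(b)=\prod_{l\le i}(1+Y_l\rho_l(b))$, which is positive. The posterior law $\pi_i$ of $b$ under $P'$ is proportional to $\Lambda_i$. Let

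$$S_i=\{b\in S_{i-1}:\ \pi_i(b_j\mid b_1,\dots,b_{j-1})\le2^{-k_j}\text{ for all }j\}. \tag{1}$$

The inequalities in (1) also hold for $i=0$. The laws $P$ and $P'$ agree on events contained in $\{b\in S_N\}$, because their likelihoods agree there.

For $0\le j\le L$ let $\Lambda_{i,j}(b)$ be the average of $\Lambda_i$ over the parameters that share their first $j$ components with $b$. Let $P_0$ be the law under which all responses are fair coins. Then $\Lambda_{i,j}$ is the density of $P'$ with respect to $P_0$ on the $\sigma$-algebra generated by $b_1,\dots,b_j$ and the data up to time $i$. Moreover

$$\pi_i(b_j\mid b_1,\dots,b_{j-1})=\frac{\Lambda_{i,j}(b)}{|\mathcal C_j|\,\Lambda_{i,j-1}(b)}. \tag{2}$$

*Information about the first $j$ components.* Fix $j\ge1$. We have

$$\Lambda_{i,j}=\Lambda_{i-1,j}(1+Y_i\bar\rho_{i,j}),$$

where $\bar\rho_{i,j}$ is the mean of $\rho_i$ under $\pi_{i-1}(\cdot\mid b_1,\dots,b_j)$. This is also the $P'$-mean of $Y_i$ given $b_1,\dots,b_j$, the earlier data, and $V_i$. Since $\log(1+x)\le x$,

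$$\mathcal I_j:=E'\log\Lambda_{N,j}\le\sum_{i=1}^NE'\bar\rho_{i,j}^{\,2}. \tag{3}$$

Fix the data up to time $i-1$, and write $\pi=\pi_{i-1}$ and $S=S_{i-1}$. The vector $V_i$ is independent of these data and of $b$. For a value $a$ of $(b_1,\dots,b_j)$ and $h=1,2,4,\dots$, put

$$f_h(a)=\int_S\psi\Big(\frac{X_i-\langle b,V_i\rangle}h\Big)\pi(db\mid a).$$

Then $|f_h|\le1$ and $\bar\rho_{i,j}=\frac15\sum_hh^{-q}f_h$. We bound $f_h$ in two ways. Both bounds allow $X_i$ to depend on $V_i$, because Lemma 4.3 is uniform in $x$.

First let $j<L$. By (1), the restriction of $\pi(\cdot\mid a)$ to $S$ gives mass at most $2^{-L^2}$ to each value of $b_{j+1}$. Since $w_{j+1}=w_j/2$, (4.3.2) yields

$$|f_h(a)|\le\min\{1,4Lh/w_j\}^2+\Xi_a, \tag{4}$$

where $\Xi_a$ has mean at most $\tau$. For $j=L$, (4) holds with $\Xi_a=0$, because $w_L=1$.

Second, $|\psi(u)|\le\varphi(u/2)$, and the restriction of $\pi$ to $S$ gives mass at most $2^{-L^2}$ to each value of $b_1$. By (4.3.1),

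$$\sum_a\pi(a)|f_h(a)|\le4Lh/w_1+\Xi, \tag{5}$$

where $\Xi$ has mean at most $\tau$.

Multiply (4) by $\pi(a)|f_h(a)|$, sum over $a$, and use (5) and $|f_h|\le1$. Taking expectations, we find

$$E'f_h^2\le\min\{1,4Lh/w_j\}^2\,\frac{4Lh}{w_1}+2\tau\le CL^32^{-L}h\min\{1,h/w_j\}^2 .$$

In the last step we used $\tau\le2^{-3L}$, which holds for large $L$. Since $h^{-q}\le h^{-t/2}$, Minkowski's inequality gives

$$(E'\bar\rho_{i,j}^{\,2})^{1/2}\le CL^{3/2}2^{-L/2}\sum_hh^{(1-t)/2}\min\{1,h/w_j\}.$$

There are at most $L$ terms with $h\le w_j$, and each is at most $w_j^{(1-t)/2}$ because $t\le3$. The other terms have sum at most $Cw_j^{(1-t)/2}$ because $t>1$. Hence $E'\bar\rho_{i,j}^{\,2}\le CL^52^{-L}w_j^{1-t}$. By (3) and the choice of $N$,

$$\mathcal I_j\le C(2^L/w_j)^{t-1}\le C4^j=Ck_j/L^2. \tag{6}$$

*The modification is seldom invoked.* Let $F_j=\{\max_{i\le N}\Lambda_{i,j}>2^{k_j}\}$. The maximal inequality for nonnegative martingales gives $P_0(F_j)\le2^{-k_j}$. The quantity $\mathcal I_j$ is a Kullback–Leibler divergence on a $\sigma$-algebra containing $F_j$. It is therefore at least the divergence on the partition into $F_j$ and its complement, so that

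$$\mathcal I_j\ge P'(F_j)\log\big(1/P_0(F_j)\big)-\log2 .$$

By (6), $P'(F_j)\le C/L^2$.

Also $1/\Lambda_{i,j-1}$ is a $P'$-martingale with mean 1, so

$$P'\big(\min_{i\le N}\Lambda_{i,j-1}<2^{-k_j}\big)\le2^{-k_j}.$$

If none of these $2L$ events occurs, the right side of (2) never exceeds $2^{2k_j}/8^{k_j}=2^{-k_j}$. Therefore

$$P'(b\notin S_N)\le C/L. \tag{7}$$

*The errors.* Apply (4.3.1) to the restriction of $\pi_{i-1}$ to $S_{i-1}$, with $j=1$ and $h=2^L/L^2$. This gives

$$P'\big(b\in S_{i-1},\ |X_i-\langle b,V_i\rangle|\le h\big)\le e^{1/2}(4/L+\tau)\le C/L .$$

By Markov's inequality and (7), with $P'$-probability at least $1-C/L$ we have $b\in S_N$ and at least $N/2$ of the errors exceed $h$. This event has the same probability under $P$. On it the total error is at least $Nh/2\ge2^{\kappa L}/(4L^7)$. ∎

**4.5 PROOF OF THEOREM 4.1.** We choose $\beta$ and $\{U_n\}$ at random and show that the conclusions hold with probability 1. Fubini's theorem then supplies nonrandom values.

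Suppose first that $q\le1/2$. Take $r(u)=\frac12\tanh u$, an orthonormal sequence $\{e_n\}$, and independent fair signs $\epsilon_n$. Let

$$U_n=n^{1/2}\log^2(n+1)\,e_n,\qquad\beta=\sum_n\frac{\epsilon_ne_n}{n^{1/2}\log(n+1)} .$$

Then $\theta_n=\epsilon_n\log(n+1)$, and $\epsilon_n$ is independent of $X_n$ and the past. The events that $\epsilon_n$ is opposite to the sign of $X_n$, with 0 counted as positive, are independent with probability $1/2$. On each of them the error is at least $\log(n+1)$. By the strong law the Cesàro means tend to infinity.

Now let $q>1/2$. For each $L\ge L_0$, place an independent copy of the experiment of 4.2 in a subspace of $\mathcal H$, the subspaces being mutually orthogonal. Denote its length, parameter and covariates by $N_L$, $b^{(L)}$ and $V_i^{(L)}$. Put $n_L=\lceil2^{\kappa L}/L^8\rceil$. If $L_0$ is large, then $N_L\le n_L$ and $2n_L<n_{L+1}$. Define

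$$\beta=\sum_LL^{-2}b^{(L)},\qquad U_{n_L+i}=L^2V_i^{(L)}\quad(1\le i\le N_L),$$

and let all other $U_n$ be 0. Since $\|b^{(L)}\|^2\le64L$, the series for $\beta$ converges in $\mathcal H$. Also $\theta_{n_L+i}=\langle b^{(L)},V_i^{(L)}\rangle$.

A chi-square variable with $k$ degrees of freedom exceeds $4k$ with probability at most $2^{-k}$. We have $w_j^2k_j=L^24^L$, $k_j\ge4L^2$ and $N_L\le8^L$. By the Borel–Cantelli lemma, with probability 1,

$$\max_i\|V_i^{(L)}\|^2\le4L^34^L\quad\text{for all large }L .$$

For $n$ in the $L$th experiment, $2^L\le n^{1/\kappa}L^4$ and $L=O(\log n)$. Hence $\|U_n\|=O(n^{1/\kappa}(\log n)^8)$.

Conditionally on everything up to time $n_L$, the given procedure acts as a procedure in the $L$th experiment. By Proposition 4.4, with probability at least $1-C/L$,

$$(2n_L)^{-1}\sum_{i\le2n_L}|X_i-\theta_i|\ge L/16 .$$

These probabilities tend to 1. So with probability 1 the inequality holds for infinitely many $L$. ∎

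**4.6 REMARKS.** Theorems 3.1 and 4.1 identify the critical exponent, but they do not decide the case $\gamma=1/\kappa$. The procedure of Section 3 shows what is statistically possible; its tree is very large, and we do not claim that the same exponents can be reached in polynomial time. The lower bound uses covariates that are revealed one at a time, as in Ruppert's model, and binary responses, which his assumptions allow. We make no claim that the exponents remain the same in finite dimension or under a prescribed error law.

**4.7 EXAMPLE.** Under condition (10), the recursion of Section 1 can fail for every $\gamma>0$, even on the real line. Let $\beta=0$ and $U_n=n^\gamma$. Let the responses be $\pm1$ with $R_n=\psi/5$. Take any nonrandom gains $a_n\ge0$ with $\sum a_n^2U_n^2<\infty$; this is implied by Ruppert's conditions on the gains.

While $\beta_n\ge1$, the conditional mean of $\beta_n-\beta_{n+1}$ is at most $a_nU_n\psi(n^\gamma)/5$, because $\psi$ decreases on $[1,\infty)$. These bounds have a finite sum. The martingale part of $\beta_n$ has variance at most $\sum a_n^2U_n^2$. By Kolmogorov's inequality, if $\beta_1$ is large enough, then with probability at least $1/2$ we have $\beta_n\ge1$ for all $n$. On that event $|X_n-\theta_n|\ge n^\gamma$ for all $n$.
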